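\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ein}{\eta_{\mathrm{in}}}
\newcommand{\eout}{\eta_{\mathrm{out}}}

\title{No Initialisation Beats the Monte Carlo Rates\\ in Trained Deep ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ResNets of depth $L$, width $M$ and embedding dimension $D$, trained by gradient descent in the Maximal Local Update (MLU) parameterisation. For i.i.d.\ Gaussian weights, Gibson and Reisinger proved that the outputs lie within $\mathcal O\big(\frac1L+\frac1{\sqrt{LM}}+\frac D{LM}\big)$ of the infinitely deep and wide limit. We show that no other initialisation improves either of the terms that involve the width. Take an odd, analytic, non-algebraic activation such as $\tanh$, and let $LM$ be polynomial in $D$. Then the output error over three training steps, averaged over a fixed family of two-sample regression tasks, is at least $\frac1{\sqrt{LM}}+\frac D{LM}$, up to a power of $\log D$. The residual weights may be deterministic, orthogonal, tied across layers or optimised in advance. They need only have the MLU scale and be independent of the embeddings. The bound holds with and without gradient clipping. It follows that, with $P$ parameters, no such initialisation improves the exponent in the $P^{-1/5}$ scaling law for the joint limit.
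\end{abstract}

\noindent\textbf{Keywords:} Deep Residual Networks, Scaling Limits, Lower Bounds, Initialisation, Welch Bound

\section{Introduction}
A convergence rate for large networks turns into a scaling law once it is optimised under a parameter budget. For deep ResNets, the known rates assume independent initial weights, and much of the error they describe is sampling error. In numerical integration, sampling error can often be reduced by choosing the nodes with care, and a systematic bias can often be cancelled by a small correction. Networks offer the same freedom, since their weights may be made orthogonal, paired, rescaled or designed offline at no cost in parameters. This paper shows that such choices do not improve the scaling law.

\paragraph{}We work with ResNets whose $L$ residual blocks are two-layer perceptrons, each with $M$ neurons, acting on $\R^D$, in the MLU parameterisation of \cite{Chizat}. Let $y_k$ be the output at training step $k$, and let $Y_k$ be the output of the infinitely deep and wide model with Gaussian weights and the same embeddings. For i.i.d.\ Gaussian initialisation and clipped gradient descent, Gibson and Reisinger \cite{GR} proved the high-probability bound
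\begin{equation}\label{eq:upper}
\max_{k\le K}|y_k-Y_k|\lesssim\frac1L+\frac1{\sqrt{LM}}+\frac D{LM},
\qquad\text{when }D\lesssim M\wedge LM^{2/3}.
\end{equation}
They use a loss-induced pseudometric, which equals $|y_k-Y_k|$ for the scalar squared loss considered here. We ask whether any choice of the $2LMD$ residual weights tracks the same limit more closely.

\begin{theorem}[Main Result, Informal]
Let the activation be $\tanh$, and let the shape satisfy \eqref{eq:shape}, with $LM$ polynomial in $D$. For every choice of initial residual weights at the MLU scale, with probability at least $1-\delta$ over the embeddings,
\[
\operatorname*{average}_{\text{tasks}}\ \max_{k\le3}|y_k-Y_k|\ \ge\ \Big(\frac\delta{\log D}\Big)^{C}\Big(\frac1{\sqrt{LM}}+\frac D{LM}\Big).
\]
A task consists of two training samples and three learning rates, taken from a fixed box. The precise statement is Theorem~\ref{thm:main}.
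\end{theorem}

The second term is the more surprising one. For independent weights it is a bias, so one might hope to tune it away. The obstruction is an exact identity, valid for all weights. A fixed combination of derivatives of $y_1,y_2,y_3$ with respect to the task equals the squared norm of the gradient of the tangent kernel. Through this identity the output error controls a \emph{square}, in which nothing can cancel. We then show that this square is at least $D/(LM)$, up to logarithms, however the neurons are arranged.

\subsection{Literature Review}
Chizat \cite{Chizat} established the rate $L^{-1}+\sqrt{D/(LM)}$ for the hidden states. Chaintron, Chizat and Maass \cite{CCM1} added the limit $D\to\infty$ and conjectured that the output error is $\Theta(L^{-1}+D/(LM)+D^{-1/2})$. They attributed the middle term, heuristically, to pairwise interactions between fluctuations. Their later paper \cite{CCM2} removes the clipping and the condition $D\lesssim M$ from the hidden-state bound, and identifies the joint limit as a Gaussian mean ODE. Gibson and Reisinger proved \eqref{eq:upper} and observed, citing \cite[Section~3.3.1]{CCM2}, that the factor $D$ cannot be lowered in general. All these results concern i.i.d.\ weights. Even a sharp analysis of that case leaves open whether another initialisation does better.

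\paragraph{}Dependent weights are well studied in other settings. Examples are orthogonal initialisation \cite{Saxe}, ResNets with correlated layers before training \cite{BNP}, and couplings that reduce the variance of random features \cite{Yu,Reid}. For a single layer of features, the limits of such designs are described by the Welch bound \cite{Welch} and by spectral lower bounds for kernel quadrature \cite{Bach}. The inability of polynomially many random features to capture high polynomial degrees appears in \cite{GMMM}.

\paragraph{}We borrow from these works both the Welch inequality and the idea of projecting onto high degrees. Two further difficulties arise here. In a deep network with designed weights, the features of a neuron are shaped by all the earlier layers, which could be arranged to correct errors. Moreover, a kernel bound alone only accounts for the term $(LM)^{-1/2}$, and not for the term $D/(LM)$ that determines the scaling law.

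\subsection{The Joint Limit and the Parameter Budget}
Adding the term $D^{-1/2}$ to \eqref{eq:upper} and optimising under $P\asymp LMD$ gives the rate $P^{-1/5}$, attained at $D\asymp M\asymp L^2$ \cite{CCM1,GR}. If an initialisation removed $D/(LM)$, the same calculation would give $P^{-1/4}$. Theorem~\ref{thm:joint} excludes this.

\paragraph{}When $M\lesssim D\vee L$, the term $1/L$ is dominated by the other two. This covers the proportional shapes $M\asymp D$. For such shapes, the whole of \eqref{eq:upper} is optimal among all admissible initialisations, up to logarithms. We do not prove a bound of order $1/L$ when $M\gg D\vee L$.

\subsection{Our Contributions}
\begin{itemize}
\item \emph{Output rate.} Both width terms of \eqref{eq:upper} are lower bounds for every admissible set of weights. No independence, symmetry or marginal law is required of the neurons.
\item \emph{Adjoint rate.} The term $\sqrt{D/(LM)}$ in the known bounds for the adjoint variables is unavoidable in the same sense.
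\item \emph{Scaling law.} The distance to the joint limit is at least $P^{-1/5}$, up to logarithms, for every admissible initialisation and shape.
\end{itemize}

\section{ResNets with Arbitrary Initial Weights}\label{sec:setup}
Write $N:=LM$. The neurons are indexed by $n$, the layer of neuron $n$ is $l(n)$, and $\mu$ is the uniform probability measure on the neurons. We use Euclidean norms. Our weights $u,v$, states and embeddings are the weights $\phi,\psi$, states and embeddings of \cite{GR}, divided by $\sqrt D$. The outputs are unchanged by this rescaling.

\subsection{Parameter Initialisation}
\begin{assumption}[Admissible weights]\label{as:weights}
The initial weights $u_n,v_n\in\R^D$ are deterministic and, for some $R\ge1$, satisfy:
\begin{enumerate}
\item $|u_n|\vee|v_n|\le R\sqrt D$ for every $n$, and $\int|v_n|^2\,d\mu\ge D/R^2$;
\item for every interval $I$ of layers,
\[
\Big\|\int_{l(n)\in I}(u_nu_n^\top+v_nv_n^\top)\,d\mu\Big\|_{\mathrm{op}}\le R^2\Big(\frac{|I|}L+\frac DN\Big).
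\]
\end{enumerate}
\end{assumption}
These conditions only fix the scale. Random weights that are independent of the embeddings are covered by conditioning on them. When $N$ is polynomial in $D$, i.i.d.\ centred sub-Gaussian entries of unit variance are admissible with probability $1-e^{-cD}$, by standard norm bounds \cite[Chapters~3--4]{Vershynin} and a union bound. The second condition also holds whenever the two weight matrices of each layer have operator norm at most $R\sqrt{M/2}$, whatever the relation between the layers.

\paragraph{}The inputs lie in $\R^3$ and the output is scalar. Let $z_1,z_2,w$ be independent $\mathcal N(0,I_D/D)$ vectors, and put $\omega:=(z_1,z_2,w)$. The initial embeddings are
\[
Z_0:=[\,z_1,\ z_2,\ 0\,]\in\R^{D\times3},\qquad w_0:=w .
\]
Thus one input coordinate has an embedding that starts at zero, as a bias usually does. This is permitted by the assumptions of \cite{GR}. All probabilities refer to $\omega$.

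\subsection{Model Set-Up}
\begin{assumption}\label{as:rho}
The activation $\rho\in C^2(\R)$ is odd, with $\rho'$ and $\rho''$ bounded. It is analytic near $0$, and no non-zero polynomial $Q$ satisfies $Q(X,\rho(X))=0$ near $0$. The clipping function $\cl$ is Lipschitz and equals the identity near $0$.
\end{assumption}
Examples are $\tanh$, $\mathrm{erf}$, $\arctan$ and $\sin$. The choice $\cl=\mathrm{id}$ gives plain gradient descent. Fix $r_0\in(0,1]$ such that $\rho$ is holomorphic near the closed disc of radius $r_0$ and $\cl=\mathrm{id}$ on $[-r_0,r_0]$. Fix $\lambda\ge1$ bounding $|\rho'|$ and $|\rho''|$ on this disc and on $\R$.

\paragraph{}A \emph{task} is a point
\[
\vartheta=(x_1,x_2,t_1,t_2,\eta,\ein,\eout)\in\mathcal T:=[-1,1]^3\times[-1,1]^3\times[-1,1]^2\times[0,1]^3 ,
\]
consisting of two inputs, their targets and three learning rates. The loss is $\frac12\sum_i(y^{(i)}-t_i)^2$. For sample $i$ at step $k$, the forward and backward passes are
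\begin{equation}\label{eq:passes}
\begin{aligned}
h_l&=Z_kx_i+\int_{l(n)\le l}u_{n,k}\,\rho(p_n)\,d\mu,& p_n&=v_{n,k}\cdot h_{l(n)-1},& y&=w_k\cdot h_L,\\
a_l&=g\,w_k+\int_{l(n)>l}v_{n,k}\,\rho'(p_n)q_n\,d\mu,& q_n&=u_{n,k}\cdot a_{l(n)},& g&=y-t_i .
\end{aligned}
\end{equation}
We restore the indices when needed, as in $y^{(i)}_k$ and $a^{(i)}_{l,k}$. We call $h,a$ the \emph{states} and $p,q$ the \emph{features}. Starting from $(u_{n,0},v_{n,0})=(u_n,v_n)$, the updates are
\begin{equation}\label{eq:updates}
\begin{aligned}
u_{n,k+1}&=u_{n,k}-\eta\sum_ia_{l(n)}\,\rho(p_n),& Z_{k+1}&=Z_k-\ein\sum_ia_0\,x_i^\top,\\
v_{n,k+1}&=v_{n,k}-\eta\sum_ih_{l(n)-1}\,\rho'(p_n)\,\cl(q_n),& w_{k+1}&=w_k-\eout\sum_ig\,h_L,
\end{aligned}
\end{equation}
where each summand is evaluated on sample $i$ at step $k$. This is the algorithm of \cite{GR} with two samples. The bound \eqref{eq:upper} is proved there for one sample, and its extension to finite training sets is described in \cite[Section~2.5]{GR}. A \emph{run} consists of the steps $0\le k\le3$.

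\subsection{Limiting Models}\label{sec:limit}
The limiting model is the system \eqref{eq:passes}--\eqref{eq:updates} with a continuum of neurons $n=(\tau,u,v)\in[0,1]\times\R^D\times\R^D$. Neuron $n$ has depth $l(n)=\tau$ and initial weights $(u,v)$, and $\mu$ is the product of Lebesgue measure and the standard Gaussian law. The index $l$ ranges over $[0,1]$, the last layer is $1$, and $l(n)-1$ is replaced by $l(n)$. The passes are then ODEs with Lipschitz vector fields. We write $H,A,Y$ for the states and outputs.

\paragraph{}Let $E:=\mathrm{span}(z_1,z_2,w)$. The components of $(u,v)$ orthogonal to $E$ are centred and independent of those in $E$. By induction over the steps and uniqueness for the ODEs, the states remain in $E$, and $(u,v)$ may be taken standard Gaussian on $E\times E$. This reduction is from \cite{CCM2}. It shows that $Y$ depends on $\omega$ only through the Gram matrix $G$ of $(z_1,z_2,w)$. Its value $Y^\infty$ at $G=I_3$ is the joint limit $L,M,D\to\infty$.

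\subsection{Statement of the Main Theorems}
With $d\vartheta$ the uniform probability measure on $\mathcal T$, define
\[
\mathcal R:=\int_{\mathcal T}1\wedge\max_{i,\,k\le3}\big|y^{(i)}_k-Y^{(i)}_k\big|\,d\vartheta,\qquad
\mathcal R^A:=\int_{\mathcal T}1\wedge\max_{i,\,k\le3}\big|a^{(i)}_{0,k}-A^{(i)}_{0,k}\big|\,d\vartheta .
\]
Define $\mathcal R^\infty$ as $\mathcal R$, with $Y^\infty$ in place of $Y$. For a constant $N_0=N_0(R,\lambda)$, fixed in Lemma~\ref{lem:volterra}, our shape constraints are
\begin{equation}\label{eq:shape}
L\ge N_0,\qquad LM\ge N_0\,D\log(2+D/M).
\end{equation}
If $D\lesssim M$, they hold for all sufficiently large $L$. They also allow $M\ll D$.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose Assumptions~\ref{as:weights}--\ref{as:rho} and \eqref{eq:shape} hold, and that $LM\le D^\kappa$ for an integer $\kappa\ge2$. There are $C$ and $D_0$, depending only on $R,\kappa,\rho$ and $\cl$, such that for $D\ge D_0$ and $\delta\in[1/D,1)$, with probability at least $1-\delta$,
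\[
\mathcal R\ge\Big(\frac\delta{\log D}\Big)^C\Big(\frac1{\sqrt{LM}}+\frac D{LM}\Big),\qquad
\mathcal R^A\ge\Big(\frac\delta{\log D}\Big)^C\sqrt{\frac D{LM}} .
\]
\end{theorem}

\begin{theorem}[The joint limit]\label{thm:joint}
Suppose Assumptions~\ref{as:weights}--\ref{as:rho} and \eqref{eq:shape} hold, and let $P=2LMD+4D$ be the number of parameters. There are $C$ and $D_0$, depending only on $R,\rho$ and $\cl$, such that for $D\ge D_0$ and $\delta\in[2/D,1)$, with probability at least $1-\delta$,
\[
\mathcal R^\infty\ge\Big(\frac\delta{\log D}\Big)^C\Big(\frac D{LM}+\frac1{\sqrt D}\Big)\ge\Big(\frac\delta{\log D}\Big)^CP^{-1/5}.
\]
\end{theorem}

\begin{remark}[A fixed task]
Take $\delta=\frac12$ and apply Fubini's theorem. For every admissible initialisation there is then one task, independent of the embeddings, with
$\E\big[1\wedge\max_{i,k}|y^{(i)}_k-Y^{(i)}_k|\big]\ge(\log D)^{-C}(N^{-1/2}+D/N)$.
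\end{remark}

\begin{remark}[Nonlinearity is needed]
Let $\rho=\cl=\mathrm{id}$ and $M=2D$, and choose the vectors $(u_n,v_n)$ of each layer to have second-moment matrix $I_{2D}$. Given the states, the trained weights are linear in the initial ones, so every layer average equals its Gaussian expectation. The network is then exactly the Euler scheme of the limiting model, and no Monte Carlo term is present.
\end{remark}

\begin{remark}[Activations that are not odd]
Apart from giving $\rho(0)=0$, oddness is used only to make the states odd functions of $\omega$ in Proposition~\ref{prop:tame}. This also holds if the neurons of each layer come in pairs $\pm(u,v)$, since changing the sign of $\omega$ then exchanges the features within each pair. For such weights, both theorems also cover GELU and SiLU.
\end{remark}

\subsection{Sketch Proof}
\paragraph{From errors to derivatives.} We first show that the outputs are holomorphic in the task, on a polydisc of radius $1/\log D$. This requires all $N$ features to stay small. With arbitrary weights there is no leave-one-out argument, so we use Gaussian concentration in the embeddings. A small average error then forces all derivatives of bounded order to be close to those of the limit.

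\paragraph{The outputs see a square.} Let $\mathsf e$ be a Taylor component of the error in the tangent kernel. One training step reveals $\mathsf e$, and three steps reveal $|\nabla\mathsf e|^2$. Up to logarithms, $\mathcal R\gtrsim|\mathsf e|+|\nabla\mathsf e|^2$.

\paragraph{The kernel error.} The pre-activations depend linearly on the earlier activations. If all activations had low polynomial degree, so would all pre-activations, and $\rho$ would be algebraic. A quantitative version shows that the activations carry substantial mass in high degrees. There the limiting kernel is negligible, whereas the finite kernel has norm at least $N^{-1/2}$ by the Welch inequality. The Poincar\'e inequality then gives $\E|\nabla\mathsf e|^2\gtrsim D/N$.

\paragraph{Proof Layout.} Sections~\ref{sec:holo}, \ref{sec:reveal} and \ref{sec:kernel} carry out these three steps, and Section~\ref{sec:proof} combines them. Appendix~\ref{app} states the standard facts (G1)--(G4) on Gaussian measures and proves an inequality of Markov type.

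\paragraph{Constants.} Throughout, $D$ is sufficiently large, and
\[
r:=\frac1{\log D},\qquad\nu:=\exp\big(-(\log D)^{5/4}\big).
\]
Thus $\nu$ is smaller than every fixed power of $1/D$. The constants $c,C>0$ depend only on $R,\kappa,\rho,\cl$ and the order of any derivative under consideration. We write $\Lambda$ for a quantity $(\log D)^C$. All three may change from line to line.

\section{How the Run Depends on the Task}\label{sec:holo}
Gaussian weights are unbounded, so the limiting model need not extend to complex tasks. We therefore also use the \emph{truncated model}. It is the limiting model on $E$, with $\mu$ restricted to the neurons satisfying $|u|+|v|\le r^{-3/4}$. Its quantities carry a hat. Lemmas~\ref{lem:volterra} and~\ref{lem:compare} apply to both the finite network and the truncated model, and are written in the notation of the former.

\subsection{Preliminary Growth Estimates}
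Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The second moments of the weights are bounded in operator norm. Hence, for a scalar function $f$, a set of neurons $S$, a vector $\xi$ and a vector-valued function $\varphi$,
\begin{equation}\label{eq:basic}
\Big|\int_Su_nf_n\,d\mu\Big|\le C\|f\|_\mu,\qquad
\|v_n\cdot\xi\|_\mu\le C|\xi|,\qquad
\Big\|v_n\cdot\int_{l(n')<l(n)}\varphi_{n'}\,d\mu(n')\Big\|_\mu\le C\int|\varphi|\,d\mu .
\end{equation}
The third bound follows from the second by Minkowski's inequality. The same bounds hold with $u$ and $v$ exchanged, or with the order of the layers reversed. Define
\[
(Vf)_n:=\int_{l(n')<l(n)}(v_n\cdot u_{n'})f_{n'}\,d\mu(n'),\qquad
(\bar Vf)_n:=\int_{l(n')\ge l(n)}(v_n\cdot u_{n'})f_{n'}\,d\mu(n').
\]

\begin{lemma}\label{lem:volterra}
There is $N_0=N_0(R,\lambda)$ such that the following holds under \eqref{eq:shape}. Each $T\in\{V,\bar V,V^\top,\bar V^\top\}$ has norm at most $C$ on $L^2(\mu)$. If $f,f'\in L^2(\mu)$ satisfy $|f|\le\lambda|Tf|+|f'|$ pointwise, then $\|f\|_\mu\le C\|f'\|_\mu$.
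\end{lemma}
\begin{proof}
We group the layers into blocks, as in \cite{GR,CCM2}, and use the classical dyadic decomposition of a triangular matrix \cite{KP}. Let $I$ be an interval of $m$ layers, and let $T_I$ be the restriction of $T$ to $I\times I$. By Assumption~\ref{as:weights}, the kernel $v_n\cdot u_{n'}$, restricted to any rectangle in $I\times I$, has norm at most $R^2(m/L+D/N)$.

Bisect $I$ repeatedly. The pairs of layers first separated at stage $s\ge0$ contribute a block-diagonal operator to $T_I$. Only stages with $2^{-s}m>1$ occur, and each block is a rectangle within an interval of at most $2^{1-s}m$ layers. This operator therefore has norm at most $R^2(2^{1-s}m/L+D/N)$. We have $D/N\le2^{-s}m/L$ at all but $\mathcal O(\log(2+D/M))$ of the stages. Pairs within one layer contribute at most $R^2(1/L+D/N)$. Summing gives, for an absolute constant $C_0$,
\[
\|T_I\|\le C_0R^2\Big(\frac mL+\frac DN\log\Big(2+\frac DM\Big)\Big).
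\]
Taking $m=L$ proves the first claim.

Set $N_0:=\lceil6C_0\lambda R^2\rceil$, and split the layers into $N_0$ intervals $I_j$ of length at most $2L/N_0$. Then $\lambda\|T_{I_j}\|\le\frac12$. Since $T$ is block triangular, numbering the intervals upwards or downwards gives
\[
\|f\mathbf 1_{I_j}\|_\mu\le\tfrac12\|f\mathbf 1_{I_j}\|_\mu+C\sum_{j'<j}\|f\mathbf 1_{I_{j'}}\|_\mu+\|f'\|_\mu .
\]
The second claim follows by induction on $j$. For the truncated model, $T_I$ has Hilbert--Schmidt norm at most $\sqrt3\,|I|$ on a depth interval $I$, and the same argument applies.
\end{proof}

For the \emph{untrained} network started from $h_0=z$, write $h_l(z)$, $p_n(z)$ and $\sigma_n(z):=\rho(p_n(z))$. Let $a_l(z)$ be its backward pass with terminal value $w$, and put $b_n(z):=\rho'(p_n(z))\,u_n\cdot a_{l(n)}(z)$. Then
\begin{equation}\label{eq:pV}
p_n(z)=v_n\cdot z+(V\sigma(z))_n .
\end{equation}
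For real $z$ we also have
\begin{equation}\label{eq:invert}
|h_L(z)|\ge c|z|,\qquad|a_l(z)|\ge c|w|.
\end{equation}
Indeed, $p_n=v_n\cdot h_L-(\bar V\sigma)_n$ and $|\sigma_n|\le\lambda|p_n|$. Lemma~\ref{lem:volterra} gives $\|\sigma\|_\mu\le C|h_L|$, and \eqref{eq:basic} gives $|z|\le C|h_L|$. Similarly, $f_n:=b_n\mathbf 1_{\{l(n)>l\}}$ satisfies $|f_n|\le\lambda|u_n\cdot a_l-(\bar V^\top f)_n|$. Hence $|w|\le|a_l|+C\|f\|_\mu\le C|a_l|$.

\subsection{Comparing Two Runs}
Let
\[
\mathbb D:=\{\vartheta\in\mathbb C^{11}:|\vartheta|_\infty\le r\},\qquad
\Omega:=\{\omega:\|G-I_3\|_{\mathrm{op}}<\tfrac12\}.
\]
Then $\PP(\Omega)\ge1-e^{-cD}$. For complex tasks, we extend the dot product bilinearly and replace $\cl$ by the identity.

\begin{definition}
A run with $\vartheta\in\mathbb D$ and $\omega\in\Omega$ is \emph{tame} if, as it is computed, all its features have modulus at most $r_0$ and all its states have norm at most $1$.
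\end{definition}
For a real task, a tame run coincides with the clipped run. We say that a run is \emph{forced at level $\varepsilon$} if terms $\int_{l(n)\le l}\varphi_n\,d\mu$ and $\int_{l(n)>l}\varphi'_n\,d\mu$ are added to $h_l$ and $a_l$ in \eqref{eq:passes}, where $\int(|\varphi|+|\varphi'|)\,d\mu\le\varepsilon$ for each sample and step.

\begin{lemma}\label{lem:compare}
In a tame run forced at level $\varepsilon\in[0,r]$, all states and outputs are at most $Cr$. Two such runs of the same model, with data $(\vartheta,\omega)$ and $(\vartheta',\omega')$, have states and outputs that differ by at most $C\mathfrak d$, where
\[
\mathfrak d:=|\vartheta-\vartheta'|+r|\omega-\omega'|+\varepsilon .
\]
\end{lemma}
\begin{proof}
Fix a sample and a step. Write $u_n^+:=u_{n,k}-u_n$, and define $v_n^+$ and $w^+$ likewise. Put $\sigma_n:=\rho(p_n)$ and $b_n:=\rho'(p_n)q_n$. Separating the initial weights from their increments gives
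\begin{equation}\label{eq:split}
\begin{aligned}
h_l&=\mathfrak h_l+\int_{l(n)\le l}u_n\sigma_n\,d\mu,& p_n&=(V\sigma)_n+v_n\cdot\mathfrak h_{l(n)-1}+v_n^+\cdot h_{l(n)-1},\\
a_l&=\mathfrak a_l+\int_{l(n)>l}v_nb_n\,d\mu,& q_n&=(V^\top b)_n+u_n\cdot\mathfrak a_{l(n)}+u_n^+\cdot a_{l(n)},
\end{aligned}
\end{equation}
where
\[
\mathfrak h_l:=h_0+\int_{l(n)\le l}(u_n^+\sigma_n+\varphi_n)\,d\mu,\qquad
\mathfrak a_l:=gw_k+\int_{l(n)>l}(v_n^+b_n+\varphi_n')\,d\mu .
\]

\emph{Step 1: Size.} By tameness, \eqref{eq:updates} and induction on $k$, the vectors $u_n^+,v_n^+,w^+$ and $h_0$ are at most $Cr$. By \eqref{eq:basic}, $\|p-V\sigma\|_\mu\le Cr$. Since $|\sigma|\le\lambda|p|$, Lemma~\ref{lem:volterra} gives $\|\sigma\|_\mu\le Cr$. Hence $h_l$, $y$ and $g$ are at most $Cr$. The same argument with $|b|\le\lambda|q|$ gives $|a_l|\le Cr$.

\emph{Step 2: Differences.} Let $\Delta$ denote the difference between the two runs. Let $\mathfrak D$ be the largest of $|\Delta h_l|$, $|\Delta a_l|$, $|\Delta y|$, $\|\Delta p\|_\mu$ and $\|\Delta q\|_\mu$, over all layers, samples and steps. Put $\mathfrak d':=\mathfrak d+r\mathfrak D$. Tameness gives
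\[
|\Delta\sigma|\le\lambda|\Delta p|,\qquad|\Delta b|\le\lambda|\Delta q|+\lambda|\Delta p|.
\]
Every increment contains a learning rate, and $|x_i|\le Cr$. Therefore
\[
\|\Delta u^+\|_\mu+\|\Delta v^+\|_\mu+|\Delta w^+|+|\Delta h_0|\le C\mathfrak d',\qquad
\int\big(|\Delta(u^+\sigma)|+|\Delta(v^+b)|\big)\,d\mu\le C\mathfrak d' .
\]
By \eqref{eq:basic} and \eqref{eq:split}, $\|\Delta p-V\Delta\sigma\|_\mu\le C\mathfrak d'$. Lemma~\ref{lem:volterra} then bounds $\|\Delta\sigma\|_\mu$, and hence $\|\Delta p\|_\mu$ and $|\Delta h_l|$, by $C\mathfrak d'$.

By Step~1, the difference $\Delta w$ enters $\Delta y$ and $\Delta(gw_k)$ with a factor at most $Cr$. These two differences are therefore also at most $C\mathfrak d'$. Thus $\|\Delta q-V^\top\Delta b\|_\mu\le C\mathfrak d'$, and Lemma~\ref{lem:volterra} bounds $\|\Delta b\|_\mu$, $\|\Delta q\|_\mu$ and $|\Delta a_l|$ by $C\mathfrak d'$. Altogether $\mathfrak D\le C\mathfrak d+Cr\mathfrak D$, and $Cr\le\frac12$ for large $D$.
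\end{proof}

\subsection{Holomorphic Extension}
Let $\mathcal E$ be the set of $\omega\in\Omega$ such that, for every $\vartheta\in\mathbb D$, the run of the finite network is tame with all features strictly smaller than $r_0$. Since $\mathbb D$ is compact and tame states are at most $Cr<1$, the set $\mathcal E$ is open. On $\mathcal E$, the whole run is holomorphic in $\vartheta$ near $\mathbb D$.

\begin{proposition}\label{prop:tame}
Under the hypotheses of Theorem~\ref{thm:main}, $\PP(\mathcal E)\ge1-\nu$.
\end{proposition}
\begin{proof}
\emph{Step 1: One task.} Fix $\vartheta\in\mathbb D$, and let $\Omega_\vartheta\subseteq\Omega$ be the set on which its run is tame. Since $\rho$ is odd, replacing $\omega$ by $-\omega$ changes the sign of all states, features and embeddings, and preserves the outputs and the residual weights. So $\Omega_\vartheta$ is symmetric.

Let $F(\omega)$ be the real or imaginary part of $v_n\cdot h_{l(n)-1}$ or of $u_n\cdot a_{l(n)}$, for some neuron, sample and step. On $\Omega_\vartheta$ it is odd, and it is $Cr\sqrt D$-Lipschitz by Lemma~\ref{lem:compare}. Extend it to $\R^{3D}$ with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $F$ on $\Omega_\vartheta$ and has mean zero. By (G1),
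\[
\PP\big(\Omega_\vartheta\cap\{|F|>r_0/8\}\big)\le2e^{-c/r^2}.
\]
The increments $u_n^+,v_n^+$ contribute at most $Cr$ to the features. Hence, outside an event of probability $CNe^{-c/r^2}$, if the run at $\vartheta$ is tame then its features are at most $r_0/2$.

\emph{Step 2: All tasks.} Take a $D^{-1}$-net of $\mathbb D$ that contains the origin and has at most $D^C$ points. Since $N\le D^\kappa$ and $r^{-2}=\log^2D$, with probability at least $1-\nu$ we have $\omega\in\Omega$ and the implication of Step~1 holds at every net point.

Suppose that a net point has a tame run, so that its features are at most $r_0/2$. Consider a segment in $\mathbb D$ of length at most $3/D$ starting from it. The tame points of the segment form a closed set. At each of them, Lemma~\ref{lem:compare} bounds the states by $Cr<1$ and the features by $r_0/2+CD^{-1/2}+Cr<r_0$. The tame points therefore also form an open set, and the whole segment is tame.

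The run at the origin has zero states and is tame. Every point of $\mathbb D$ is reached from the origin by a chain of such segments through net points. Hence $\omega\in\mathcal E$.
\end{proof}

\begin{lemma}[The limiting model]\label{lem:limit}
Let $\omega\in\Omega$. The truncated model is tame on $\mathbb D$ and holomorphic near it. For real $\vartheta\in\mathbb D$, its states and outputs are within $\nu$ of those of the limiting model.
\end{lemma}
\begin{proof}
Consider first the limiting model on $E$, for real $\vartheta\in\mathbb D$. We have $|\rho(p)|\le\lambda|p|$ and $|\cl(q)|\le C|q|$. If the states at the earlier steps are at most $1$, then \eqref{eq:updates} gives $|u_{n,k}|+|v_{n,k}|\le C(|u|+|v|)$. Hence $|\partial_\tau H|\le C|H|$ and $|\partial_\tau A|\le C|A|$. Gr\"onwall's inequality gives $|H|\le Cr$, then $|Y-t_i|\le Cr$, and then $|A|\le Cr$. By induction these bounds hold at all four steps. In particular, the features of the neurons retained in the truncated model are at most $Cr^{1/4}<r_0$.

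The same estimates apply to the truncated model at complex tasks for as long as its features stay in the disc of radius $r_0$, and they show that the features never leave it. Its passes are ODEs with holomorphic dependence on the state and the task. This proves the first claim.

For real tasks, the limiting model is a tame run of the truncated model, forced by the discarded neurons. The level of the forcing is at most
\[
C\,\E\big[(|u|+|v|)^2\,\mathbf 1_{\{|u|+|v|>r^{-3/4}\}}\big]\le Ce^{-c(\log D)^{3/2}},
\]
where $u,v$ are standard Gaussian on the three-dimensional space $E$. Lemma~\ref{lem:compare} gives the second claim.
\end{proof}

\section{What the Outputs Reveal about the Tangent Kernel}\label{sec:reveal}
The tangent kernel \cite{Jacot} of the residual weights at initialisation is
\[
\Theta(z',z):=\int\big(\Phi_n(z')\cdot\Phi_n(z)+\Psi_n(z')\cdot\Psi_n(z)\big)\,d\mu,
\]
where $\Phi_n(z):=\sigma_n(z)\,a_{l(n)}(z)$ and $\Psi_n(z):=b_n(z)\,h_{l(n)-1}(z)$. The symbol $\nabla\Theta$ always denotes the gradient in the first argument.

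For a function analytic near $z=0$, a superscript $[j]$ denotes its homogeneous Taylor component of degree $j$. Let $\Theta_j$ be the component of $\Theta$ of degree $j$ in each argument. It is obtained by replacing $\Phi_n,\Psi_n$ with $\Phi_n^{[j]},\Psi_n^{[j]}$.

In the untrained limiting and truncated models, the symmetry $u\mapsto-u$ gives $h_l(z)=z$ and $a_l(z)=w$. So
\begin{equation}\label{eq:hatTheta}
\widehat\Theta(z',z)=\int\Big(|w|^2\rho(v\cdot z')\rho(v\cdot z)+(u\cdot w)^2(z'\cdot z)\rho'(v\cdot z')\rho'(v\cdot z)\Big)\,d\mu .
\end{equation}
Write $\rho(X)=\sum_j\rho_jX^j$. With $v\sim\mathcal N(0,I_D)$, the Gaussian counterpart of $\Theta_j$ is
\begin{equation}\label{eq:gaussTheta}
\Theta^{\mathrm G}_j(z',z):=|w|^2\rho_j^2\,\E_v\Big[(v\cdot z')^j(v\cdot z)^j+j^2(z'\cdot z)(v\cdot z')^{j-1}(v\cdot z)^{j-1}\Big].
\end{equation}
The \emph{kernel error} $\mathsf e_j:=\Theta_j-\Theta_j^{\mathrm G}$ is a polynomial of degree at most $2j+2$ in $(z',z,w)$.

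\subsection{An Exact Identity}
Expansions of the training dynamics in terms of higher-order kernels are familiar from the neural tangent hierarchy \cite{HY}. We need a combination of such terms that is a pure square.

\begin{lemma}\label{lem:identity}
Let $\omega\in\mathcal E$. Let $x_1=(s,0,0)$ and $x_2=(\xi_1,\xi_2,\xi_3)$ have real entries of size at most $r^2$, and put $z:=Z_0x_1$ and $z':=Z_0x_2$. At $\eta=\ein=\eout=0$,
\begin{equation}\label{eq:first}
\partial_\eta\partial_{t_1}y^{(2)}_1=\Theta(z',z),\qquad
\partial_\eta\partial_{t_1}\partial_{t_2}a^{(2)}_{0,1}=-\nabla\Theta(z',z).
\end{equation}
At the point where, in addition, $\xi_3=0$ and $t_i=y^{(i)}_0$ for both samples,
\begin{equation}\label{eq:square}
\partial_\eta^2\,\partial_{\ein}\partial_{\xi_3}^2\,\partial_{t_1}^2\partial_{t_2}\big(13y^{(2)}_1-5y^{(2)}_2+y^{(2)}_3\big)=-8\,|\nabla\Theta(z',z)|^2 .
\end{equation}
The same identities hold for the truncated model, with gradients taken in $E$.
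\end{lemma}
\begin{proof}
Set $\eout=0$. Let $\theta$ denote the residual weights, and let $F(\theta,z)$ be the output when $h_0=z$. Let $U(\theta,z)$ be the gradient of $F$ in $\theta$ for the inner product of $L^2(\mu)$, so that $U(\theta_0,z)=(\Phi_n(z),\Psi_n(z))_n$. Write $\nabla F$ for the gradient in $z$. Since clipping is inactive,
\[
\theta_{k+1}=\theta_k-\eta\sum_ig_k^{(i)}U(\theta_k,Z_kx_i),\qquad
a^{(i)}_{0,k}=g_k^{(i)}\nabla F(\theta_k,Z_kx_i).
\]
These maps are analytic near the initial weights. For the truncated model, $\theta$ is regarded as a bounded continuous function of the neuron. We use the initial residuals $g_i:=y_0^{(i)}-t_i$ as variables in place of the targets.

\emph{Step 1: One training step.} At zero learning rates,
\begin{align*}
\partial_\eta y_1^{(2)}&=-g_1\Theta(z',z)-g_2\Theta(z',z'),\\
\partial_\eta a_{0,1}^{(2)}&=\big(\partial_\eta y_1^{(2)}\big)\nabla F(\theta_0,z')-g_2\big(g_1\nabla\Theta(z',z)+g_2\nabla\Theta(z',z')\big).
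\end{align*}
This gives \eqref{eq:first}.

\emph{Step 2: Freezing the residuals.} The embedded inputs evolve by
\[
Z_{k+1}x_i=Z_kx_i-\ein\sum_{i'}(x_{i'}\cdot x_i)\,a^{(i')}_{0,k}.
\]
The third column of $Z_0$ vanishes, so $\xi_3$ enters the run only through $\beta:=\ein\xi_3^2$. This acts as an additional learning rate for the second embedded input alone. Treat $\beta$ as an independent variable. At $\ein=\xi_3=0$, the operator $\partial_{\ein}\partial_{\xi_3}^2$ becomes $2\partial_\beta$ at $\ein=\beta=0$. We may therefore set $\ein=0$. The left-hand side of \eqref{eq:square} is then $-8$ times the coefficient of $\eta^2\beta g_1^2g_2$ in the power series of $13y^{(2)}_1-5y^{(2)}_2+y^{(2)}_3$ in $(\eta,\beta,g_1,g_2)$.

The difference $g^{(i)}_k-g_i=y_k^{(i)}-y_0^{(i)}$ is a power series, without constant term, in the products $\eta g^{(i')}_{k'}$ and $\beta g^{(2)}_{k'}$ with $k'<k$. By induction on $k$, each of its monomials has degree in $(g_1,g_2)$ at most its degree in $(\eta,\beta)$. The inequality is strict for $\eta(g^{(i)}_k-g_i)$ and $\beta(g^{(2)}_k-g_2)$. In $\eta^2\beta g_1^2g_2$ the two degrees are equal. Its coefficient is therefore unchanged if each $g^{(i)}_k$ in the updates is replaced by $g_i$.

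After this replacement, the outputs depend only on $\alpha:=\eta g_1$, $\eta g_2$ and $\gamma:=\beta g_2$. Our monomial is $\alpha^2\gamma$, so we may also set the variable $\eta g_2$ to zero.

\emph{Step 3: Eliminating the cross terms.} We are left with
\[
\theta_{k+1}=\theta_k-\alpha U(\theta_k,z),\qquad z'_{k+1}=z_k'-\gamma\nabla F(\theta_k,z_k'),\qquad z_0'=z'.
\]
Put $J_k:=\nabla F(\theta_k,z')$. The coefficient of $\gamma$ in $y_k^{(2)}=F(\theta_k,z_k')$ is $-\sum_{k'<k}J_{k'}\cdot J_k$. With $U$ and its derivative evaluated at $(\theta_0,z)$,
\[
\theta_k=\theta_0-k\alpha U+\tbinom k2\alpha^2(\partial_\theta U)U+\mathcal O(\alpha^3).
\]
Hence there are vectors $X,X'$, independent of $k$, with
\[
J_k=J_0-k\alpha\nabla\Theta(z',z)+\alpha^2(kX+k^2X')+\mathcal O(\alpha^3).
\]
Put $S:=|\nabla\Theta(z',z)|^2$, $\chi:=J_0\cdot X$ and $\chi':=J_0\cdot X'$. The coefficient of $\alpha^2\gamma$ in $y^{(2)}_k$ is $-c_k$, where
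\[
c_k=\sum_{k'<k}\big(kk'S+(k+k')\chi+(k^2+k'^2)\chi'\big).
\]
Explicitly,
\[
c_1=\chi+\chi',\qquad c_2=2S+5\chi+9\chi',\qquad c_3=9S+12\chi+32\chi'.
\]
Thus $-(13c_1-5c_2+c_3)=S$, which proves \eqref{eq:square}.
\end{proof}

\subsection{From the Output Error to the Kernel Error}
Let $B:=\frac r2\mathcal T$. Write $\mathcal R_B$, $\mathcal R_B^A$ and $\mathcal R^\infty_B$ for the integrals defining $\mathcal R$, $\mathcal R^A$ and $\mathcal R^\infty$, restricted to $B$ without renormalisation. They are lower bounds for the full integrals.

\begin{proposition}\label{prop:transfer}
For each fixed $j\ge1$, on $\mathcal E$,
\[
|\mathsf e_j(z_2,z_1)|+|\nabla\mathsf e_j(z_2,z_1)|^2\le\Lambda(\mathcal R_B+\nu),\qquad
|\nabla\mathsf e_j(z_2,z_1)|\le\Lambda(\mathcal R_B^A+\nu).
\]
\end{proposition}
\begin{proof}
Put $\varepsilon:=\mathcal R_B+\nu$. On $B$ all states and outputs are at most $Cr$, so the truncation at $1$ in the errors is inactive. Lemmas~\ref{lem:limit} and~\ref{lem:markov} give, for every derivative $\partial$ of fixed order,
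\begin{equation}\label{eq:derivs}
\sup_B\big|\partial\big(y_k^{(i)}-\widehat Y_k^{(i)}\big)\big|\le\Lambda\varepsilon,\qquad
\sup_B\big|\partial\big(a_{0,k}^{(i)}-\widehat A_{0,k}^{(i)}\big)\big|\le\Lambda(\mathcal R_B^A+\nu).
\end{equation}
By Cauchy's estimates, each of these four functions has derivatives of fixed order bounded by $\Lambda$ on $\frac12\mathbb D$.

\emph{Step 1: The linear terms.} By \eqref{eq:gaussTheta} and rotation invariance, $\nabla\Theta^{\mathrm G}_j(z_2,z_1)$ lies in $E$. Gaussian tails show that $\widehat\Theta_j$ and $\nabla\widehat\Theta_j$ are within $\nu$ of $\Theta_j^{\mathrm G}$ and $\nabla\Theta_j^{\mathrm G}$ at $(z_2,z_1)$. So we may replace $\mathsf e_j$ by $\Theta_j-\widehat\Theta_j$.

Now $\Theta_j(z_2,z_1)$ is the coefficient of $\xi_2^js^j$ in $\Theta(\xi_2z_2,sz_1)$. Likewise, $\nabla\Theta_j(z_2,z_1)$ is the coefficient of $\xi_2^{j-1}s^j$ in $\nabla\Theta(\xi_2z_2,sz_1)$. Differentiating \eqref{eq:first} in $(\xi_2,s)$ at the origin and using \eqref{eq:derivs} proves the bound on $|\mathsf e_j|$ and the second claim.

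\emph{Step 2: The square.} For real $|\xi_2|,|s|\le r^2$, evaluate all kernels at $(\xi_2z_2,sz_1)$, and set $W(\xi_2,s):=\nabla\Theta-\nabla\widehat\Theta\in\R^D$. Differentiating the first identity of \eqref{eq:first} in $\xi_1$ and in $\xi_2$ gives
\[
|z_1\cdot W|+|z_2\cdot W|\le\Lambda\varepsilon .
\]
By \eqref{eq:hatTheta}, $\widehat\Theta$ is invariant under the reflection of $E$ that fixes $z_1$ and $z_2$. Hence $\nabla\widehat\Theta\in\mathrm{span}(z_1,z_2)$. Its norm is at most $C$, and so are its coefficients in this basis, because $\omega\in\Omega$. It follows that $|\nabla\widehat\Theta\cdot W|\le\Lambda\varepsilon$.

Next apply \eqref{eq:square} to both models. The two base points have targets $t_i=y_0^{(i)}$ and $t_i=\widehat Y_0^{(i)}$. These initial outputs do not depend on the targets, so comparison with the zero run in Lemma~\ref{lem:compare} bounds them by $Cr^2$. Both base points thus lie in $B$, and they are within $\Lambda\varepsilon$ of each other by \eqref{eq:derivs}. Using \eqref{eq:derivs} at the first point, and Cauchy's estimates to move to the second, gives
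$\big||\nabla\Theta|^2-|\nabla\widehat\Theta|^2\big|\le\Lambda\varepsilon$. Therefore
\[
|W|^2=|\nabla\Theta|^2-|\nabla\widehat\Theta|^2-2\,\nabla\widehat\Theta\cdot W\le\Lambda\varepsilon .
\]
By the second identity of \eqref{eq:first}, $W$ extends holomorphically near the bidisc of radius $r^2$, where it is bounded by $\Lambda$. Lemma~\ref{lem:markov} bounds its coefficient of $\xi_2^{j-1}s^j$ by $\Lambda\sqrt\varepsilon$. Squaring completes the proof.
\end{proof}

\section{The Monte Carlo Error of Arbitrary Weights}\label{sec:kernel}
\begin{proposition}\label{prop:kernel}
Under the hypotheses of Theorem~\ref{thm:main}, there is an integer $J=J(\rho,\kappa)$, and a deterministic index $j\le J$, such that
\[
\E\,\mathsf e_j(z_2,z_1)^2\ge\frac1{\Lambda N},\qquad
\E\,|\nabla\mathsf e_j(z_2,z_1)|^2\ge\frac D{\Lambda N}.
\]
\end{proposition}
\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$-norm with respect to $z\sim\mathcal N(0,I_D/D)$. Set $m:=4\kappa$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of the polynomials of degree at most $m$.

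\emph{Step 1: Size of the Taylor components.} Consider the tasks with $x_1=(s,0,0)$, where $s$ is complex with $|s|\le r$, with $t_1\in\{0,r\}$, and with all other entries zero. On $\mathcal E$ we have $|p_n(sz_1)|\le r_0$, and so $|\sigma_n(sz_1)|\le\lambda$. Cauchy's estimates bound $p_n^{[j]}(z_1)$ and $\sigma_n^{[j]}(z_1)$ by $\Lambda$ on $\mathcal E$. These are polynomials of degree $j$ and $\PP(\mathcal E)\ge\frac12$, so (G4) gives
\begin{equation}\label{eq:size}
\|p_n^{[j]}\|_2+\|\sigma_n^{[j]}\|_2\le\Lambda\qquad\text{for every }n.
\end{equation}

The adjoint variables $a^{(1)}_{l,0}$ for the two values of $t_1$ differ by $r\,a_l(sz_1)$. By Lemma~\ref{lem:compare}, the map $\omega\mapsto a_l(sz_1)$ is therefore bounded by $C$ and $C$-Lipschitz on $\mathcal E$. By Cauchy's formula, $a_l^{[j]}(z_1)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on this open set.

Let $\mathcal W$ be the set of $w$ with $\PP(\mathcal E\mid w)\ge\frac12$. It has probability at least $\frac12$, and $\frac12\le|w|^2\le\frac32$ on it. For $w\in\mathcal W$ and any unit vector $\xi$, (G4) gives $\|\xi\cdot a_l^{[j]}\|_2+\|\nabla(\xi\cdot a_l^{[j]})\|_2\le\Lambda$. By (G2),
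\begin{equation}\label{eq:adjoint}
\big|\E_z\,\xi\cdot a_l^{[j]}\big|\le\Lambda,\qquad
\big\|\xi\cdot a_l^{[j]}-\E_z\,\xi\cdot a_l^{[j]}\big\|_2\le\Lambda D^{-1/2}.
\end{equation}

\emph{Step 2: The activations have mass in high degrees.} We use an auxiliary polynomial, a device from transcendence theory \cite{Siegel}. Let $d:=2m$. By Assumption~\ref{as:rho}, the $(d+1)^2$ power series $X^a\rho(X)^b$, $0\le a,b\le d$, are linearly independent. Some non-zero linear combination of them has its first $(d+1)^2-1$ coefficients equal to zero. After normalisation, we obtain a real polynomial $Q$ of total degree at most $2d$ with
\[
Q(X,\rho(X))=X^J+\mathcal O(X^{J+1}),\qquad J\ge d^2+2d>2dm .
\]
Both $Q$ and $J$ depend only on $\rho$ and $\kappa$. Substitute $X=p_n(z)$ and take the component of degree $J$:
\begin{equation}\label{eq:aux}
\big(p_n^{[1]}\big)^J=Q(p_n,\sigma_n)^{[J]}.
\end{equation}

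The right-hand side is a fixed linear combination of products of at most $2d$ factors, taken among the $p_n^{[j]}$ and $\sigma_n^{[j]}$ with $j\le J$. Replace each factor $f$ by $f-\Pi f$. The result is a polynomial of degree at most $2dm<J$. By H\"older's inequality, (G3) and \eqref{eq:size}, the replacement changes the right-hand side by at most
$\Lambda\sum_{j\le J}(\|\Pi p_n^{[j]}\|_2+\|\Pi\sigma_n^{[j]}\|_2)$ in $L^2$.

On the left-hand side of \eqref{eq:aux}, $p_n^{[1]}$ is a centred Gaussian variable. The distance from its $J$-th power to the polynomials of degree less than $J$ is the norm of its top Hermite component, namely $\sqrt{J!}\,\|p_n^{[1]}\|_2^J$. Hence
\begin{equation}\label{eq:neuron}
\|p_n^{[1]}\|_2^{2J}\le\Lambda\sum_{j\le J}\big(\|\Pi p_n^{[j]}\|_2^2+\|\Pi\sigma_n^{[j]}\|_2^2\big).
\end{equation}

We now integrate over the neurons. Since $\Pi$ annihilates linear functions, \eqref{eq:pV} gives $\Pi p^{[j]}=V\Pi\sigma^{[j]}$. By Lemma~\ref{lem:volterra},
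$\int\|\Pi p_n^{[j]}\|_2^2\,d\mu\le C\int\|\Pi\sigma_n^{[j]}\|_2^2\,d\mu$.
The linear part of \eqref{eq:pV} reads $v_n\cdot z=p_n^{[1]}-\rho'(0)(Vp^{[1]})_n$. With Assumption~\ref{as:weights}, this gives
\[
\int\|p_n^{[1]}\|_2^2\,d\mu\ge\frac cD\int|v_n|^2\,d\mu\ge c .
\]
By Jensen's inequality and \eqref{eq:neuron},
\begin{equation}\label{eq:mass}
\sum_{j\le J}\int\|\Pi\sigma_n^{[j]}\|_2^2\,d\mu\ge\frac1\Lambda .
\end{equation}

\emph{Step 3: One scalar feature for each neuron.} Fix $w\in\mathcal W$. By \eqref{eq:invert}, $|a_{l(n)}(0)|\ge c$. Let $\hat a_n$ be the unit vector in the direction of $a_{l(n)}(0)$, and set
\[
\varphi_{n,j}:=\hat a_n\cdot\Phi_n^{[j]}
=|a_{l(n)}(0)|\,\sigma_n^{[j]}+\sum_{j'=1}^{j-1}\big(\hat a_n\cdot a_{l(n)}^{[j-j']}\big)\,\sigma_n^{[j']}.
\]
Replace each factor $\hat a_n\cdot a_{l(n)}^{[j-j']}$ by its mean. By \eqref{eq:size}, \eqref{eq:adjoint} and (G3), this costs at most $\Lambda D^{-1/2}$ in $L^2$. Applying $\Pi$ gives
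\[
c\,\|\Pi\sigma_n^{[j]}\|_2\le\|\Pi\varphi_{n,j}\|_2+\Lambda\sum_{j'<j}\|\Pi\sigma_n^{[j']}\|_2+\Lambda D^{-1/2}.
\]
By induction on $j$, we obtain $\sum_{j\le J}\|\Pi\sigma_n^{[j]}\|_2^2\le\Lambda\sum_{j\le J}\|\Pi\varphi_{n,j}\|_2^2+\Lambda/D$. For large $D$, \eqref{eq:mass} then yields
\begin{equation}\label{eq:mass2}
\sum_{j\le J}\int\|\Pi\varphi_{n,j}\|_2^2\,d\mu\ge\frac1\Lambda .
\end{equation}

\emph{Step 4: The Welch inequality.} Expand $\Phi_n^{[j]}$ and $\Psi_n^{[j]}$ in an orthonormal basis containing $\hat a_n$. This writes $\Theta_j(z',z)=N^{-1}\sum_{\chi}\chi(z')\chi(z)$, for a finite family of real polynomials $\chi$ that includes every $\varphi_{n,j}$. Let $\Pi^{\otimes2}$ apply $\Pi$ in both arguments. Keeping only diagonal terms, as in \cite{Welch},
\[
\|\Pi^{\otimes2}\Theta_j\|_2^2=\frac1{N^2}\sum_{\chi,\chi'}\langle\Pi\chi,\Pi\chi'\rangle^2
\ge\frac1{N^2}\sum_n\|\Pi\varphi_{n,j}\|_2^4
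\ge\frac1N\Big(\int\|\Pi\varphi_{n,j}\|_2^2\,d\mu\Big)^2 .
\]
Here the norm on the left is taken over independent $z',z$. By \eqref{eq:mass2}, the sum of these quantities over $j\le J$ is at least $1/(\Lambda N)$.

\emph{Step 5: The Gaussian kernel is negligible in high degrees.} By Wick's formula, $\Theta_j^{\mathrm G}/|w|^2$ is a polynomial in $z\cdot z'$, $|z|^2-1$ and $|z'|^2-1$, with coefficients independent of $D$. Each of these three variables has $L^p$-norm at most $C_pD^{-1/2}$. A monomial with exponents $(a,b,b')$ has degree $a+2b$ in $z$. It is annihilated by $\Pi^{\otimes2}$ unless $a+2b>4\kappa$, in which case $a+b>2\kappa$. Therefore
\[
\|\Pi^{\otimes2}\Theta_j^{\mathrm G}\|_2\le CD^{-\kappa}\le C/N .
\]
Since $N\ge D$, Step~4 gives $\sum_{j\le J}\|\Pi^{\otimes2}\mathsf e_j\|_2^2\ge1/(\Lambda N)$ for every $w\in\mathcal W$.

Averaging over $w$, we find a deterministic $j\le J$ with $\E\|\Pi^{\otimes2}\mathsf e_j\|_2^2\ge1/(\Lambda N)$. This proves the first claim. The projection $\Pi^{\otimes2}$ annihilates functions that are constant in the first argument. Hence $\E\,\mathrm{Var}\big(\mathsf e_j(z_2,z_1)\mid z_1,w\big)\ge1/(\Lambda N)$, and (G2) gives the second claim.
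\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:main}}
Let $j$ be given by Proposition~\ref{prop:kernel}. Both $\mathsf e_j(z_2,z_1)$ and $\nabla\mathsf e_j(z_2,z_1)$ are polynomials in $\omega$ of degree at most $2J+2$. By (G4), each of the bounds
\[
|\mathsf e_j(z_2,z_1)|\ge\frac{\delta^C}{\Lambda\sqrt N},\qquad
|\nabla\mathsf e_j(z_2,z_1)|^2\ge\frac{\delta^CD}{\Lambda N}
\]
fails with probability at most $\delta/3$. By Proposition~\ref{prop:tame}, so does $\mathcal E$. On the intersection of the three events, Proposition~\ref{prop:transfer} gives
\[
\mathcal R_B+\nu\ge\frac{\delta^C}\Lambda\Big(\frac1{\sqrt N}+\frac DN\Big),\qquad
\mathcal R_B^A+\nu\ge\frac{\delta^C}\Lambda\sqrt{\frac DN}.
\]
Since $\delta\ge1/D$ and $N\le D^\kappa$, both right-hand sides are at least $D^{-C}\ge2\nu$. This proves the theorem, in the stronger form with $\mathcal R_B$ and $\mathcal R_B^A$.\qed

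\subsection{Proof of Theorem~\ref{thm:joint}}
\emph{The embedding term.} At step $0$ we have $Y^\infty=0$ and $y_0^{(1)}=w\cdot h_L(Z_0x_1)$. Condition on $(z_1,z_2)$, and suppose that their Gram matrix is at least $\frac12I_2$. This holds with probability $1-e^{-cD}$. On half of $B$, the first coordinate of $x_1$ has modulus at least $r/4$. For these tasks, \eqref{eq:invert} shows that $y_0^{(1)}$ is a centred Gaussian variable with standard deviation at least $cr/\sqrt D$. For a smaller constant $c$, it satisfies
\[
\PP\big(|y_0^{(1)}|\le c\delta r/\sqrt D\ \big|\ z_1,z_2\big)\le\delta/16 .
\]
By Markov's inequality, with conditional probability at least $1-\delta/8$, we have $|y_0^{(1)}|>c\delta r/\sqrt D$ on at least a quarter of $B$. Thus, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:embed}
\mathcal R_B^\infty\ge\frac\delta{\Lambda\sqrt D}.
\end{equation}
No upper bound on $N$ has been used. If $N\ge D^{3/2}$, then $D/N\le D^{-1/2}$, and the first inequality of the theorem follows.

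\emph{The width term.} Suppose now that $N<D^{3/2}$. With probability at least $1-\delta/2$, the event $\mathcal E$ and the preceding lower bound on $\mathcal R_B$ hold, with $\kappa=2$. By Chebyshev's inequality, $\|G-I_3\|_{\mathrm{op}}\le C(\delta D)^{-1/2}$ with probability at least $1-\delta/4$.

Regard $\omega$ as a $D\times3$ matrix. The orthonormal frame $\omega G^{-1/2}$ spans $E$ and lies within $C\|G-I_3\|_{\mathrm{op}}$ of $\omega$. Apply Lemma~\ref{lem:limit} to both frames, and Lemma~\ref{lem:compare} to the truncated model. This gives $|Y-Y^\infty|\le C(\delta D)^{-1/2}$ on $B$. Together with \eqref{eq:embed},
\[
\frac{\delta^C}\Lambda\frac DN\le\mathcal R_B\le\mathcal R_B^\infty+\frac C{\sqrt{\delta D}}\le\frac\Lambda{\delta^2}\,\mathcal R_B^\infty .
\]
This and \eqref{eq:embed} prove the first inequality. The second follows from
\[
\frac DN+\frac1{\sqrt D}\ge\Big(\frac DN\Big)^{1/5}\Big(\frac1{\sqrt D}\Big)^{4/5}=(ND)^{-1/5}\ge P^{-1/5}.
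\]
\qed

\section{Conclusion \& Future Research}
The width terms $(LM)^{-1/2}$ and $D/(LM)$ in the output rate are not a price paid for independent sampling. Up to logarithms, they are incurred by every arrangement of $LM$ neurons at the MLU scale that is chosen without seeing the embeddings or the task. The same holds for the $P^{-1/5}$ scaling law. To improve these rates over our family of tasks, one must leave this class of initialisations, or change the architecture or the training rule.

\paragraph{}Several questions remain. We do not know whether layer-dependent weights can cancel the discretisation error $1/L$ when $M\gg D\vee L$. The logarithmic loss comes from the radius of the polydisc and from Lemma~\ref{lem:markov}, and we have not tried to optimise its exponent. The square in \eqref{eq:square} is read through a second sample and a trained input embedding, so the cases of a single sample and of frozen embeddings are open. Finally, for activations that are not odd and weights that are not paired, a designed network may have large mean pre-activations, and Proposition~\ref{prop:tame} would need a replacement.

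\appendix
\section{Probabilistic and Analytic Tools}\label{app}
Let $X$ be a centred Gaussian vector, in any dimension, with covariance $I/D$. We use the following standard results.
\begin{enumerate}
\item[(G1)] \emph{Concentration} \cite[Theorem~5.6]{BLM}. If $F$ is real and $\ell$-Lipschitz, then $\PP(|F(X)-\E F(X)|>t)\le2\exp(-Dt^2/(2\ell^2))$.
\item[(G2)] \emph{Poincar\'e inequality} \cite[Theorem~3.20]{BLM}. For $F\in C^1$, $\mathrm{Var}\,F(X)\le D^{-1}\E|\nabla F(X)|^2$.
\item[(G3)] \emph{Equivalence of moments} \cite[Chapter~5]{Janson}. If $F$ is a polynomial of degree at most $d$ and $p<\infty$, then $\|F(X)\|_{L^p}\le C_{p,d}\|F(X)\|_{L^2}$.
\item[(G4)] \emph{Anti-concentration} \cite[Theorem~8]{CW}, applied to $|F|^2$. If $F$ is a vector-valued polynomial of degree at most $d$, then
$\PP\big(|F(X)|^2<\alpha\,\E|F(X)|^2\big)\le Cd\,\alpha^{1/(2d)}$ for all $\alpha>0$, with $C$ absolute. In particular, if $|F(X)|\le t$ with probability at least $\frac12$, then $\E|F(X)|^2\le C_dt^2$.
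\end{enumerate}

\begin{lemma}[From averages to derivatives]\label{lem:markov}
Let $\varrho\in[r^2,r]$ and $d\le11$. Let $F$ be holomorphic near the closed polydisc of radius $\varrho$ in $\mathbb C^d$, with values in a finite-dimensional Hilbert space and $|F|\le D$. Let $B'$ be a product of intervals, each equal to $[0,\varrho/2]$ or $[-\varrho/2,\varrho/2]$. For every fixed multi-index $\alpha$,
\[
\sup_{B'}|\partial^\alpha F|\le\Lambda\Big(\int_{B'}|F|+\nu\Big).
\]
\end{lemma}
\begin{proof}
Let $T$ be the Taylor polynomial of $F$ of total degree $n:=\lceil\log^2D\rceil$. By Cauchy's estimates, the coefficient of $F$ with multi-index $\gamma$ has norm at most $D\varrho^{-|\gamma|}$. On $B'$ it follows that
\[
|\partial^\alpha(F-T)|\le D(2/\varrho)^{|\alpha|}\sum_{|\gamma|>n}|\gamma|^{|\alpha|}2^{-|\gamma|}\le\nu ,
\]
and likewise $|F-T|\le\nu$.

The Markov brothers' inequality \cite[Chapter~4]{DL} states that a real polynomial $f$ of degree at most $n$ satisfies $\sup|f'|\le(2n^2/\ell)\sup|f|$ on an interval of length $\ell$. Apply it in each variable to the real projections of $T$. This gives
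\[
\sup_{B'}|\partial^\alpha T|\le(4n^2/\varrho)^{|\alpha|}\sup_{B'}|T|.
\]
The case $|\alpha|=1$ shows that $|T|\ge\frac12\sup_{B'}|T|$ on a cube in $B'$ of side $c\varrho/n^2$. Hence $\sup_{B'}|T|\le\Lambda\int_{B'}|T|$. Combining these estimates proves the lemma.
\end{proof}

\end{document}
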